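# A Sharp Entropy Threshold for Pure State Certification with Local Random Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random single-qubit measurements certify most pure states, but not all: they can barely tell the GHZ state from a mixture with one bit of entropy. We ask how much entropy can go unnoticed in this way, and find that the answer for $N$ qubits is $1-1/(2\ln 2)\approx0.279$ bits per qubit. For every pure target, the randomized shadow overlap excludes any larger entropy density with a number of samples independent of $N$. For some targets, excluding any smaller density takes exponentially many samples under all nonadaptive single-qubit measurements, even those tailored to the target. From about $0.104$ bits per qubit up to the threshold, we determine the worst-case sample complexity within a polynomial factor, and local Haar measurements attain it. We also show that an efficient protocol for certifying all pure states cannot measure more than $O(\log N)$ qubits of every copy without feedback.

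*Introduction.–* As quantum processors grow, checking their output with simple measurements becomes an essential task. The shadow overlap of Huang, Preskill and Soleimanifar certifies almost every pure state using nonadaptive single-qubit measurements [1]. For Haar-typical targets, a constant number of samples is now known to suffice [2,3], and the dependence on the tolerance has been determined [4].

Arbitrary targets behave differently. Chen and Zhang [5] studied local Haar measurements and introduced a randomized shadow overlap that is defined for every target. They also showed that estimators built from such data cannot certify GHZ-like states efficiently. Gupta, He and O'Donnell [6] proved that adaptive single-qubit measurements certify every pure state with $O(N)$ samples, while nonadaptive ones can require exponentially many. Their hard target is a superposition of $2^{10^{-10}N}$ random product states, which is confused with the corresponding mixture.

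In this work, we ask how badly nonadaptive certification can fail: *how mixed can a lab state be and still pass for a pure target?* The examples above give no upper limit. Related methods assume finite correlation lengths [7], or bound the entropy of the qubits left unmeasured [8,9]. We prove an inequality between the entropy of the whole lab state and the randomized shadow overlap, with no assumption on either state. We then show that the resulting threshold is optimal among all nonadaptive single-qubit protocols, and compute the cost of going below it.

*Setup.–* We are given a known target $|\psi\rangle$ and independent copies of a lab state $\rho$ on $N$ qubits. Logarithms are natural, $S(\rho)$ is the von Neumann entropy, and $H$ is the binary entropy. A test *excludes entropy $S_0$* if it accepts $\psi$ with probability at least $2/3$, and rejects each $\rho$ with $S(\rho)\ge S_0$ with probability at least $2/3$.

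A local Haar measurement returns a product of spin coherent states $|\boldsymbol n\rangle=\bigotimes_k|\boldsymbol n_k\rangle$. Let $d\boldsymbol n$ be the uniform probability measure on $(S^2)^N$. The outcome density is the Husimi function $p_\rho$, and we write

$$p_\rho(\boldsymbol n)=2^N\langle\boldsymbol n|\rho|\boldsymbol n\rangle,\qquad D(\rho)=\int d\boldsymbol n\,p_\rho\ln p_\rho\ge0. \tag{1}$$

Thus $D$ is the deficit of the Wehrl entropy [10] from its maximum. The function $p_\rho$ is real analytic and nonzero, hence positive almost everywhere. We ignore null sets.

For a pure qubit $\phi$, the overlap $u=|\langle\boldsymbol n|\phi\rangle|^2$ is uniform on $[0,1]$ under $d\boldsymbol n$, so it has density $2u$ in the experiment. Therefore

$$D(\phi)=\int_0^1 2u\ln(2u)\,du=\ln2-\tfrac12=:s_*. \tag{2}$$

This constant, about $0.279$ bits, is the subentropy of a maximally mixed qubit [11]. By convexity, $D(\sigma)\le s_*$ for every qubit state $\sigma$.

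Let $\boldsymbol n_{-k}$ denote all outcomes except the $k$-th. Given $\boldsymbol n_{-k}$, let $\sigma_k$ and $|\psi_k\rangle$ be the normalized conditional states of qubit $k$ for $\rho$ and $\psi$. The randomized shadow overlap [5] is the estimator $\tilde\Omega_\psi=\frac1N\sum_k(3|\langle\boldsymbol n_k|\psi_k\rangle|^2-1)$. It lies in $[-1,2]$ and has mean

$$\mathrm{tr}[\hat\Omega_\psi\rho]=\frac1N\sum_k\mathbb E\,\langle\psi_k|\sigma_k|\psi_k\rangle=:1-\epsilon. \tag{3}$$

This mean lies in $[0,1]$ and equals one on the target, so $|\psi\rangle\langle\psi|\le\hat\Omega_\psi\le I$.

*Entropy and Shadow Overlap.–* The quantity $\epsilon$ controls the fidelity only through the spectral gap of $\hat\Omega_\psi$, which can be exponentially small. We now show in three steps that it controls the entropy whatever the gap.

**Step 1.** Let a reference system $Q$ purify $\rho$. Once all qubits are measured, $Q$ is pure, so $S(\rho)=I(\boldsymbol n:Q)$. The chain rule and data processing give

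$$
\begin{aligned}
S(\rho)&=\sum_kI(\boldsymbol n_k:Q\,|\,\boldsymbol n_{<k})\le\sum_kI(\boldsymbol n_k:Q\,\boldsymbol n_{>k}\,|\,\boldsymbol n_{<k})\\
&=\sum_k\big[I(\boldsymbol n_k:\boldsymbol n_{>k}\,|\,\boldsymbol n_{<k})+I(\boldsymbol n_k:Q\,|\,\boldsymbol n_{-k})\big].
\end{aligned}\tag{4}
$$

**Step 2.** The first terms sum to the dual total correlation [12] of the Husimi function:

$$\sum_k\mathbb E\ln\frac{p_\rho(\boldsymbol n_k|\boldsymbol n_{-k})}{p_\rho(\boldsymbol n_k|\boldsymbol n_{<k})}=\sum_k\mathbb E\,D(\sigma_k)-D(\rho)\le Ns_*-D(\rho). \tag{5}$$

**Step 3.** Given $\boldsymbol n_{-k}$, qubit $k$ and $Q$ are jointly pure, and measuring qubit $k$ leaves $Q$ pure. Hence $I(\boldsymbol n_k:Q|\boldsymbol n_{-k})=\mathbb E\,S(\sigma_k)$. Dephasing in a basis containing $|\psi_k\rangle$ gives $S(\sigma_k)\le H(\langle\psi_k|\sigma_k|\psi_k\rangle)$. By concavity of $H$ and Eq. (3), these terms sum to at most $NH(\epsilon)$. We obtain our first main result, valid for all $\psi$ and $\rho$:

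$$\boxed{S(\rho)+D(\rho)\le N\,[\,s_*+H(\epsilon)\,].} \tag{6}$$

*Example 1: Arbitrary Targets.–* Fix $0<\epsilon_0\le1/2$. By Eq. (6), a state with $S(\rho)>N[s_*+H(\epsilon_0)]$ has $\epsilon>\epsilon_0$. A state with fidelity at least $1-\epsilon_0/2$ has $\epsilon\le\epsilon_0/2$. Hoeffding's inequality separates the two cases with $O(\epsilon_0^{-2})$ samples. Any entropy density above $s_*$ is therefore excluded with a constant number of samples and a constant tolerance to noise.

The same data also confine the lab state to a known subspace. Let $V$ be spanned by the eigenvectors of $\hat\Omega_\psi$ with eigenvalue at least $1-\epsilon_0$. Applying Eq. (6) to the maximally mixed state on $V$ gives $\ln\dim V\le N[s_*+H(\epsilon_0)]$. By Markov's inequality, $\rho$ has weight at most $\epsilon/\epsilon_0$ outside $V$.

*Example 2: The GHZ State.–* The term $D(\rho)$ improves the bound for particular targets. For any state $\tau$, positivity of the relative entropy gives $D(\rho)\ge\mathbb E\ln p_\tau$, which is again the mean of a function of the data.

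Let $\tau$ be the equal mixture of $|0\cdots0\rangle$ and $|1\cdots1\rangle$. Since $p_\tau$ does not depend on the azimuthal angles, GHZ statistics give $\mathbb E\ln p_\tau=D(\tau)\ge Ns_*-\ln2$, together with $\epsilon=0$. With these two means, Eq. (6) yields $S(\rho)\le\ln 2$. This is exactly the entropy of the mixture $\tau$ that imitates the GHZ state.

*Sample Complexity below the Threshold.–* To compare local Haar measurements with other protocols, call a protocol *$m$-nonadaptive*, for $1\le m\le N$, if it treats each copy as follows. It chooses $m$ qubits and one single-qubit POVM for each, and measures them. It then measures the other $N-m$ qubits arbitrarily, possibly jointly and depending on those outcomes. All choices may be random and may depend on the target and on earlier copies. This is the model of Ref. [6], extended to POVMs. The case $m=N$ covers all nonadaptive single-qubit protocols.

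For $1\le a\le2$, define

$$R(a)=\ln\frac2a+\frac a2-1,\qquad E(a)=a-1-\ln a. \tag{7}$$

As $a$ increases, $R$ falls from $s_*$ to zero and $E$ rises from zero.

Our second result is that, for every target and every $1\le a\le2$, an $m$-nonadaptive test excludes entropy $mR(a)+\frac12\ln N+7$ with

$$M=O\big(N^9e^{mE(a)}\big) \tag{8}$$

samples. For $m=N$, the test uses only local Haar measurements. Here and below, implied constants are absolute. The proof is in the supplementary material. It rests on the fact that all single-site conditionals of a pure-state Husimi function are rotations of one density.

*Measurement Independent Bound.–* We next show that tailoring the measurements to the target does not help in the worst case. Following the idea of Ref. [6], consider

$$|\psi\rangle\propto\sum_{j=1}^K\varepsilon_j|c_j\rangle,\qquad\rho=\frac1K\sum_{j=1}^K|c_j\rangle\langle c_j|. \tag{9}$$

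We take the $|c_j\rangle$ to be products of independent Haar random qubits, and the $\varepsilon_j$ to be independent random signs. A measurement that reveals $j$ destroys the coherence between the terms. In the supplementary material, we bound the error in decoding $j$ for all product measurements at once.

This gives our third result. For every $1\le a\le4/3$, there is a pair (9) with $S(\rho)\ge mR(a)-\ln8$ such that any $m$-nonadaptive protocol distinguishing $\psi$ from $\rho$ needs

$$M=\Omega\big(N^{-4}e^{mE(a)}\big). \tag{10}$$

In particular, for $m=N$, every fixed entropy density below $s_*$ is exponentially hard to exclude.

Equations (8) and (10) match. Let $M_*(S_0)$ be the number of samples needed to exclude entropy $S_0$ for the worst target. Then

$$\boxed{\ln M_*\big(NR(a)\big)=NE(a)+O(\ln N),\qquad1\le a\le\tfrac43.} \tag{11}$$

This holds both for local Haar measurements and for the best nonadaptive single-qubit protocol. Some values, in bits, are:

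| $a$ | entropy per qubit | $\lim N^{-1}\log_2M_*$ |
|---|---|---|
| $1$ | 0.2787 | 0 |
| $1.1$ | 0.2133 | 0.0068 |
| $1.2$ | 0.1599 | 0.0255 |
| $4/3$ | 0.1041 | 0.0659 |

Expanding near $a=1$ shows that, for $\ln N\ll\ln M\ll N$, the entropy that can hide from $M$ samples is $Ns_*-(1+o(1))\sqrt{(N/2)\ln M}$.

The construction also bears on ordinary certification. With a smaller $K$, it gives a pair with fidelity at most $\sqrt8\,(9/8)^{-m/4}$ for which every $m$-nonadaptive protocol needs

$$M=\Omega\big(N^{-4}(9/8)^{m/2}\big). \tag{12}$$

The lower bound of Ref. [6] allows up to $10^{-8}N$ adaptively measured qubits. Equation (12) remains superpolynomial when all but $\omega(\log N)$ qubits are measured adaptively.

*Discussions.–* Local Haar measurements cannot certify every pure state efficiently, but they always certify an entropy density of at most $s_*$, to any fixed accuracy. No nonadaptive single-qubit protocol does better in the worst case. Thus, within the range of Eq. (11), measuring before the target is known costs only a polynomial factor.

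The constants come from channel coding. Consider the classical channel that maps a unit vector $\boldsymbol c$ to $\boldsymbol n$ with density $1+\boldsymbol c\cdot\boldsymbol n$. Its capacity is $s_*$, its sphere-packing curve is Eq. (7), and its critical rate is $R(4/3)$ [13,14]. As in channel coding, our upper and lower bounds do not match below the critical rate, and we leave that range open. We also make no claim about the classical running time of the test behind Eq. (8). The test in Example 1 needs only $N+1$ target amplitudes per sample.

## Supplementary Material

We use the Hellinger distance $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ between finite measures.

### Proof of the upper bound (8)

The test uses two measurements. The first is the local Haar measurement, for which we write $h=h(p_\psi,p_\rho)$.

The second is used only if $m<N$. It applies the local Haar measurement to $A=\{1,\dots,m\}$, and then checks whether the other qubits are in the state proportional to $\langle\boldsymbol n_A|\psi\rangle$. The target always passes. Let $q$ be the probability that $\rho$ fails, with $q=0$ if $m=N$.

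Let $G$ be a sum of $m$ independent standard exponential variables. The Poisson formula for its tail, together with $m!\le e\sqrt m\,(m/e)^m$, gives

$$\theta:=\Pr[G\ge ma]\ge e^{-ma}\frac{(ma)^{m-1}}{(m-1)!}\ge\frac{e^{-mE(a)}}{ea\sqrt m}. \tag{S1}$$

Set $\eta=\theta/(1152N^8)$. We will prove

$$h^2\le\eta\ \text{ and }\ q\le\eta\quad\Longrightarrow\quad S(\rho)<S_0:=mR(a)+\tfrac12\ln N+7. \tag{S2}$$

This implies Eq. (8) by the Le Cam–Birgé theorem [15]: if every member of a convex set of distributions has Hellinger distance at least $h_0$ from $P$, then some test on $M$ samples separates $P$ from the whole set with errors at most $e^{-Mh_0^2/2}$.

Indeed, the set $\{\rho:S(\rho)\ge S_0\}$ is convex. The second measurement has squared Hellinger distance at least $q$. Choosing uniformly among the available measurements therefore gives $h_0^2\ge\eta/2$, so $M=O(1/\eta)$ suffices. It remains to prove Eq. (S2).

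**Step 1: Ratio of amplitudes.** Let $|\Phi\rangle$ purify $\rho$, with $\dim Q=2^N$, and define

$$f(\boldsymbol n)=\frac{\langle\boldsymbol n|\Phi\rangle}{\langle\boldsymbol n|\psi\rangle}\in\mathcal H_Q.$$

Define $f_A(\boldsymbol n_A)$ by $\langle\boldsymbol n_A|\Phi\rangle=\langle\boldsymbol n_A|\psi\rangle\otimes f_A+\Phi^\perp$, where $\Phi^\perp$ is the component that fails the check. For $m=N$, we have $f_A=f$. With $\boldsymbol n\sim p_\psi$, completeness of the coherent states gives

$$\mathbb E\,ff^\dagger=\rho_Q,\qquad\mathbb E(\|f\|-1)^2=h^2,\qquad\mathbb E\|f-f_A\|^2=q. \tag{S3}$$

Note that $S(\rho_Q)=S(\rho)$.

**Step 2: Resampling one site.** Draw $\boldsymbol n\sim p_\psi$, and obtain $\boldsymbol n'$ by redrawing site $k$ from $p_\psi(\cdot\,|\boldsymbol n_{-k})$. We claim that, for $0<\delta\le1$,

$$\Pr\big[\|f(\boldsymbol n)-f(\boldsymbol n')\|>\delta\big]\le1152\,h^2/\delta^4. \tag{S4}$$

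Condition on $\boldsymbol n_{-k}$, and choose a basis of qubit $k$ with $|0\rangle=|\psi_k\rangle$. Then $f=\alpha+z\beta$ for fixed vectors $\alpha,\beta$, where $z=\langle\boldsymbol n_k|1\rangle/\langle\boldsymbol n_k|0\rangle$. The variable $u=|\langle\boldsymbol n_k|0\rangle|^2$ has density $2u$. Moreover, $|z|^2=(1-u)/u$, and the phase of $z$ is uniform and independent of $u$.

Let $h_1^2$ be the conditional mean of $(\|f\|-1)^2$. Direct integration gives $\mathbb E[2-3u]=0$ and $\mathbb E[(2-3u)|z|^2]=1$. Hence

$$\|\beta\|^2=\mathbb E\big[(2-3u)(\|f\|^2-1)\big]\le2(2h_1+h_1^2).$$

If $h_1\le1$, this is at most $6h_1$. Since $\Pr[|z|>t]=(1+t^2)^{-2}\le t^{-4}$, we get

$$\Pr\big[|z-z'|\,\|\beta\|>\delta\big]\le2\,(2\|\beta\|/\delta)^4\le1152\,h_1^2/\delta^4.$$

If $h_1>1$, the final bound is trivial. Averaging over $\boldsymbol n_{-k}$ proves Eq. (S4).

**Step 3: A conditioned sweep.** Draw $\boldsymbol x\sim p_\psi$, resample sites $1,\dots,m$ in order, and call the result $\boldsymbol y$. Every intermediate configuration has law $p_\psi$.

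Apply Eq. (S4) to each update with $\delta=N^{-3/2}$. If $m<N$, also use $\Pr[\|f(\boldsymbol y)-f_A(\boldsymbol y_A)\|>\delta]\le q/\delta^2$, which follows from Eq. (S3). There are at most $N$ steps in total, so

$$\Pr\big[\|f(\boldsymbol x)-f_A(\boldsymbol y_A)\|>N^{-1/2}\big]\le1152N^7\eta=\theta/N. \tag{S5}$$

Let $u_k$ be the squared overlap of $|\boldsymbol y_k\rangle$ with the conditional target state used in update $k$. Whatever the past, $u_k$ has density $2u$. The variables $-2\ln u_k$ are therefore standard exponentials, independent of each other and of $\boldsymbol x$. Calling their sum $G$, the density of $\boldsymbol y_A$ given $\boldsymbol x$ is

$$\prod_{k=1}^m2u_k=2^me^{-G/2}.$$

From now on, condition on the event $G\ge ma$. It has probability $\theta$ for every $\boldsymbol x$, which has three consequences:

- The law of $\boldsymbol x$ is still $p_\psi$.
- The event in Eq. (S5) has probability at most $1/N$.
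- The density of $\boldsymbol y_A$ given $\boldsymbol x$ is at most $2^me^{-ma/2}/\theta$.

Mutual information is at most the mean relative entropy of the conditional law from the uniform law. By Eq. (S1),

$$I(\boldsymbol x:\boldsymbol y_A)\le\ln\frac{2^me^{-ma/2}}\theta\le mR(a)+\ln(2e\sqrt N). \tag{S6}$$

**Step 4: The entropy.** Prepare $Q$ in the pure state $f(\boldsymbol x)/\|f(\boldsymbol x)\|$, and let $\bar\rho$ be its average state. By data processing,

$$S(\bar\rho)=I(\boldsymbol y_A:Q)+S(Q|\boldsymbol y_A)\le I(\boldsymbol x:\boldsymbol y_A)+S(Q|\boldsymbol y_A).$$

Let $\zeta$ be the squared distance of this unit vector from the span of $f_A(\boldsymbol y_A)$. Then $\zeta\le1$ and

$$\zeta\le2(\|f(\boldsymbol x)\|-1)^2+2\|f(\boldsymbol x)-f_A(\boldsymbol y_A)\|^2.$$

Hence $\mathbb E\zeta\le2h^2+2/N+1/N\le4/N$. A state of $Q$ with weight $w$ outside a line has entropy at most $\ln2+wN\ln2$. Therefore $S(Q|\boldsymbol y_A)\le5\ln2$.

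By Eq. (S3) and Cauchy–Schwarz, the trace distance between $\bar\rho$ and $\rho_Q$ satisfies

$$T\le\tfrac12\,\mathbb E\big|\|f\|^2-1\big|\le h\le1/N.$$

The Fannes–Audenaert inequality [16] bounds their entropy difference by $T\ln\dim Q+H(T)\le2\ln2$. Together with Eq. (S6), this gives

$$S(\rho)\le mR(a)+\tfrac12\ln N+1+8\ln2.$$

Since $1+8\ln2<7$, Eq. (S2) follows. ∎

### Proof of the lower bounds (10) and (12)

Fix $t\in[1/2,1]$ and an integer $K$ with $(9/8)^{m/2}\le K\le2^N$. Put

$$r=\frac{1-t}t\in[0,1],\qquad\Gamma=K^r\big[2(1+t)^{-1/t}\big]^m.$$

We will find a pair (9) such that, for every $m$-nonadaptive measurement of one copy, the outcome distributions $P_\psi$ and $P_\rho$ obey

$$\mathrm{tr}\rho^2\le8/K,\qquad h(P_\psi,P_\rho)^2=O(N^4)\,(\Gamma+1/K). \tag{S7}$$

The quantity $\Gamma$ is Gallager's random coding bound [13]. We make it uniform over measurements by exposing the codewords one at a time, a device familiar from arbitrarily varying channels [17].

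**Step 1: Reduction to finitely many first stages.** Every qubit POVM can be realized as a random choice among POVMs with at most four outcomes [18]. Revealing random choices and splitting effects into rank-one parts cannot decrease the Hellinger distance. We may thus assume that each of the $m$ qubits is measured by an isometry $\mathbb C^2\to\mathbb C^8$, followed by readout in the standard basis.

For any POVM and any vectors $v,v'$, the outcome measures satisfy

$$h(P_v,P_{v'})\le\|v-v'\|. \tag{S8}$$

This follows by summing or integrating $(\|B^{1/2}v\|-\|B^{1/2}v'\|)^2\le\|B^{1/2}(v-v')\|^2$ over the effects $B$.

Take an operator-norm net of the isometries with mesh $\xi=e^{-N}/N$ and at most $(3/\xi)^{32}$ points. Move each isometry to a nearby net point, keeping the rule for the second stage fixed. By Eq. (S8), applied to purifications, $h(P_\psi,P_\rho)$ changes by at most $2e^{-N}$.

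Including the choice of the measured set $A$, at most $\mathcal N=2^N(3/\xi)^{32N}$ first stages remain. Set $L=\ln(8\mathcal N)=O(N^2)$.

Fix one such first stage. Its effects are $w_y|y\rangle\langle y|$, with product unit vectors $|y\rangle$ and $\sum_yw_y=2^m$. Write $|c_j\rangle=|c_j^A\rangle|c_j^{\bar A}\rangle$ and $W_j(y)=|\langle y|c_j^A\rangle|^2$, so that $\sum_yw_yW_j(y)=1$. Each $W_j(y)$ is a product of $m$ independent uniform variables, and hence $\mathbb E\,W_j(y)^t=(1+t)^{-m}$.

**Step 2: Decoding.** Let $j(y)$ maximize $W_j(y)$. Telescoping the maximum shows that the error probability of this decoder is

$$P_e=\frac1K\sum_jX_j,\qquad X_j=\sum_yw_y\min\Big\{W_j(y),\max_{i<j}W_i(y)\Big\}\in[0,1],$$

with $X_1=0$.

For any adapted sequence $Y_j\in[0,1]$ with conditional means $\mu_j$, the process $\exp\sum_j(Y_j-2\mu_j)$ is a supermartingale. Therefore

$$\Pr\Big[\sum_jY_j>2\sum_j\mu_j+L\Big]\le e^{-L}. \tag{S9}$$

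First consider the independent variables $Z_j=\sum_yw_yW_j(y)^t$. Their mean is $\bar Z=[2/(1+t)]^m$, and Hölder's inequality gives $Z_j\le2^{m(1-t)}$. The ratio of this maximum to the mean is

$$\big[(1+t)2^{-t}\big]^m\le(9/8)^{m/2}\le K,$$

because $(1+t)2^{-t}$ decreases on $[1/2,1]$. Applying Eq. (S9) to $Z_j/2^{m(1-t)}$ gives $\sum_jZ_j\le2LK\bar Z$, except with probability $e^{-L}$.

Next, $\min\{W,W'\}\le W^t\,W'^{\,1-t}$ and $(\max_iW_i)^{1-t}\le(\sum_iW_i^t)^r$. Another use of Hölder's inequality gives

$$\mathbb E[X_j\,|\,c_1,\dots,c_{j-1}]\le(1+t)^{-m}\,2^{m(1-r)}\Big(\sum_{i<j}Z_i\Big)^r.$$

When $\sum_jZ_j\le2LK\bar Z$, the right side is at most $2L\Gamma$ for every $j$. Applying Eq. (S9) to the $X_j$, we conclude that

$$P_e\le4L\Gamma+L/K, \tag{S10}$$

except with total probability $2e^{-L}$.

**Step 3: From decoding to indistinguishability.** Let $v=K^{-1/2}\sum_j\varepsilon_j|c_j\rangle$, which is nonzero almost surely, and let $\psi=v/\|v\|$. After the isometries, $v$ becomes

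$$\bigoplus_y\sum_j\varepsilon_jb_{j,y},\qquad b_{j,y}=\sqrt{w_y/K}\,\langle y|c_j^A\rangle\,|c_j^{\bar A}\rangle.$$

Keep only the decoded term in each block, and call the result $v'=\bigoplus_y\varepsilon_{j(y)}b_{j(y),y}$. Then $\|v'\|^2=1-P_e$.

Whatever measurement follows on $\bar A$, the measure $P_\rho-P_{v'}$ is nonnegative and has mass $P_e$. Hence $h(P_\rho,P_{v'})\le\sqrt{P_e}$. Also,

$$\|\psi-v\|=\big|1-\|v\|\big|\le\sqrt{P_e}+\|v-v'\|.$$

By Eq. (S8) and the triangle inequality,

$$h(P_\psi,P_\rho)\le2\sqrt{P_e}+2\|v-v'\|. \tag{S11}$$

Now $v-v'=\sum_j\varepsilon_jd_j$, where $d_j=\bigoplus_{y:\,j(y)\ne j}b_{j,y}$. The $d_j$ do not depend on the signs, and $\sum_j\|d_j\|^2=P_e$. If $P_e=0$, then $v=v'$. Otherwise, diagonalize the real part of their Gram matrix. This writes $\|v-v'\|^2/P_e$ as a convex combination of squares $Y^2$ of unit-variance real sums of the signs.

With $g$ a standard Gaussian, each such sum satisfies

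$$\mathbb E\,e^{Y^2/4}=\mathbb E\,e^{gY/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

Convexity and Markov's inequality give

$$\|v-v'\|^2\le4LP_e, \tag{S12}$$

except with probability $\sqrt2\,e^{-L}$.

**Step 4: Choice of the pair.** By a union bound, Eqs. (S10) and (S12) hold for all first stages in the net, except with probability $(2+\sqrt2)/8<1/2$. Moreover, $\mathbb E\,\mathrm{tr}\rho^2\le1/K+2^{-N}\le2/K$, so $\mathrm{tr}\rho^2\le8/K$ except with probability $1/4$. Some pair therefore has all these properties. For that pair, Eq. (S11), Step 1 and $e^{-2N}\le1/K$ prove Eq. (S7).

The purity bound gives $S(\rho)\ge\ln(K/8)$ and $\langle\psi|\rho|\psi\rangle\le\sqrt{8/K}$.

Let $h_0$ be the supremum of $h(P_\psi,P_\rho)$ over the allowed measurements. Given any history, the next copy has Hellinger affinity at least $1-h_0^2/2$. By induction, the full records have affinity at least $(1-h_0^2/2)^M$, so their total variation distance is at most $\sqrt M\,h_0$. Success with probability $2/3$ thus requires $M\ge1/(9h_0^2)$.

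For Eq. (10), choose $t=2/a-1$ and $K=\lceil e^{mR(a)}\rceil$. These choices are allowed for $1\le a\le4/3$, since in that range

$$R(a)\ge R(4/3)>0.07>\tfrac12\ln\tfrac98>0.05>E(4/3)\ge E(a).$$

Here $r=2(a-1)/(2-a)$, and

$$rR(a)+\ln2-(1+r)\ln\frac2a=r\Big(\frac a2-1\Big)+\ln a=-E(a).$$

Thus $\Gamma\le2e^{-mE(a)}$ and $1/K\le e^{-mE(a)}$, which proves Eq. (10).

For Eq. (12), choose $t=1/2$ and $K=\lceil(9/8)^{m/2}\rceil$. Then $\Gamma=K(8/9)^m$, so $\Gamma+1/K\le3(9/8)^{-m/2}$. ∎

### Matching the two bounds

Take $m=N$ large and $1\le a\le4/3$. On the interval $[1,3/2]$,

$$\Big|\frac{dE}{dR}\Big|=\frac{2(a-1)}{2-a}\le2.$$

For the upper bound, choose $a'\in[a,3/2]$ with $NR(a')=NR(a)-\frac12\ln N-7$. Then $NE(a')\le NE(a)+\ln N+14$, and Eq. (8) applies at $a'$.

For the lower bound, choose $a''\in[1,a]$ with $NR(a'')=NR(a)+\ln8$. Then $NE(a'')\ge NE(a)-2\ln8$, and Eq. (10) applies at $a''$. If no such $a''$ exists, then $NE(a)\le2\ln8$ and the trivial bound $M_*\ge1$ suffices.

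The upper bound uses only local Haar measurements, while the lower bound covers every nonadaptive single-qubit protocol. This proves Eq. (11) for both classes. ∎

## References

[1] H.-Y. Huang, J. Preskill, and M. Soleimanifar, Nat. Phys. **21**, 1834 (2025).

[2] A. Coladangelo, J. Li, and J. Slote, arXiv:2607.27184.

[3] Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma, Phys. Rev. X **16**, 041027 (2026).

[4] Y. Cao and G. Bai, arXiv:2611.34742.

[5] L. Chen and P. Zhang, Phys. Rev. A **112**, 032217 (2025), arXiv:2410.16635.

[6] M. Gupta, W. He, and R. O'Donnell, Proc. STOC 2026, p. 54, arXiv:2506.11355.

[7] B. Vermersch, M. Ljubotina, J. I. Cirac, P. Zoller, M. Serbyn, and L. Piroli, arXiv:2311.08108.

[8] S. J. Garratt and E. Altman, arXiv:2305.20092.

[9] M. McGinley, arXiv:2310.04156.

[10] C. Xu, Y. Yu, and P. Zhang, arXiv:2312.00611.

[11] R. Jozsa, D. Robb, and W. K. Wootters, Phys. Rev. A **49**, 668 (1994).

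[12] T. S. Han, Inf. Control **36**, 133 (1978).

[13] R. G. Gallager, IEEE Trans. Inf. Theory **11**, 3 (1965).

[14] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, Inf. Control **10**, 65 (1967).

[15] L. Le Cam, Ann. Statist. **1**, 38 (1973). See also Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning* (Cambridge University Press, 2025), Ch. 32.

[16] K. M. R. Audenaert, J. Phys. A **40**, 8127 (2007).

[17] I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory **34**, 181 (1988).

[18] G. Chiribella, G. M. D'Ariano, and D. Schlingemann, Phys. Rev. Lett. **98**, 190403 (2007).
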